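# Non-Gaussian Chernoff–Savage results for principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal-score rank tests for the eigenvectors and eigenvalues of an elliptical distribution are never less efficient than their pseudo-Gaussian counterparts. We show that this dominance extends well beyond the Gaussian case. In every dimension $k\ge2$, the Student $t_\nu$-score rank tests dominate the tests based on the multivariate $t_\nu$ maximum likelihood estimator, under all regular elliptical densities, if and only if $\nu\ge2$. For those $\nu$, this standard robust estimator of shape is therefore Pitman-inadmissible. For power-exponential scores with exponent $\eta$, the exact condition is $\eta\le k/2$. These results come from a general inequality: if the radial score has a log-concave distribution under the reference density, its rank-based version is at least as close to the true score as any rescaled parametric version.

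## 1. Introduction

This section describes the question, the answer and the earlier literature without technical detail. Readers who know the signed-rank tests for shape may go directly to the definitions of Sections 2 and 3 and the results of Section 4.

### 1.1. Ranks or robust likelihood for principal components?

Consider a sample from a $k$-variate elliptical distribution whose shape matrix $\mathbf V$ has eigenvalues $\lambda_1>\dots>\lambda_k$ and unit eigenvectors $\boldsymbol\beta_1,\dots,\boldsymbol\beta_k$. Hallin, Paindaveine and Verdebout (2010), henceforth HPV, study two problems:

(a) testing that $\boldsymbol\beta_1=\pm\boldsymbol\beta^0$ for a given unit vector $\boldsymbol\beta^0$;

(b) testing that $\sum_{l>q}\lambda_l/\sum_l\lambda_l=p$ against smaller values.

For each reference radial density $f$, they construct a parametric test and a signed-rank test, both optimal at $f$. They compare the two away from $f$ only when $f$ is Gaussian. In that case the rank test is always at least as efficient.

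A statistician who expects heavy tails, however, would not use the Gaussian procedure. A usual choice is the multivariate Student maximum likelihood estimator, viewed as an M-estimator of scatter [Maronna (1976), Kent and Tyler (1991)], together with Wald tests such as those of Tyler (1981, 1983). Like the Student-score rank tests, these tests need no moment assumptions and are optimal at the reference density. Section 6.1 of HPV sets robust plug-in tests aside on grounds of power, without a comparison. This leads to our question:

*For which $f$ do the $f$-score rank tests dominate the tests built on the $f$-likelihood, whatever the actual elliptical density?*

We settle this for both non-Gaussian families considered in HPV. For Student scores, dominance holds exactly when $\nu\ge2$. Among the scores in their simulations, $t_3$ and $t_5$ thus have the property and $t_1$ does not. For $f(r)=\exp(-r^{2\eta})$, dominance holds exactly when $\eta\le k/2$. When it holds, it is strict unless the actual density is a rescaling of $f$. We also give sufficient conditions, and a necessary one, for general $f$.

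### 1.2. Chernoff–Savage results and log-concavity

Chernoff and Savage (1958) proved that normal-score rank tests for location dominate the $t$-test, and Gastwirth and Wolff (1968) gave an elementary proof. The closest result to ours is the version for shape due to Paindaveine (2006). It is the result used in HPV, and it is the Gaussian case of Proposition 4.3 below. Other multivariate extensions, such as Hallin and Paindaveine (2008) and Shi et al. (2021), also concern Gaussian scores and Gaussian competitors.

There are reasons to expect the Gaussian case to be exceptional. In the two-sample location problem, Mikulski (1963) showed, under regularity conditions, that dominance of the optimal rank test over the optimal parametric test characterizes the normal density. For shape, Hallin, Oja and Paindaveine (2006) found that Student-score R-estimators do not dominate Tyler's sign-based estimator. Scholz (1974) does obtain dominance for general reference densities, but of R-estimators over L-estimators of location. We know of no earlier uniform dominance result for rank procedures over a non-Gaussian maximum likelihood estimator of shape.

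The relevant condition turns out to be log-concavity of the *distribution of the score*. Student densities are never log-concave, but their radial scores have beta distributions, which are log-concave exactly when $\nu\ge2$. This condition makes the cross-information of the rank test a convex functional of the actual distribution. Convexity arguments for that functional are known from the minimax theory of R-estimators; see Collins (1983) and Collins and Wiens (1989). We identify the tangent to the functional at $f$ in terms of the slope and variance of the parametric test. We then bound the remainder from below by a Cauchy–Schwarz argument in the spirit of Gastwirth and Wolff (1968).

### 1.3. Outline of the paper

Section 2 lists the assumptions. Section 3 defines the competing tests and gives their efficacies. Section 4 contains the dominance results and their converses. Proofs are collected in the Appendix.

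### 1.4. Notation

Throughout, $k\ge2$. Primes denote derivatives, $\top$ denotes transposition, and $\mathbf I$ is the $k\times k$ identity matrix. Unless otherwise indicated, integrals are over $\mathbb R$. We put $c_l:=-p$ for $l\le q$ and $c_l:=1-p$ for $l>q$, so that the null hypothesis in (b) reads $\sum_lc_l\lambda_l=0$.

## 2. Main assumptions

### 2.1. Elliptical densities

The observations $\mathbf X_1,\dots,\mathbf X_n$ are i.i.d. with density proportional to $g(\|\mathbf V^{-1/2}(\mathbf x-\boldsymbol\theta)\|)$, where $\det\mathbf V=1$. The scale is absorbed in $g$. Let $\mathcal G$ be the class of positive, locally absolutely continuous functions $g$ on $(0,\infty)$ such that
$$
\int_0^\infty\bigl\{1+(1+r^2)(g'/g)^2(r)\bigr\}\,r^{k-1}g(r)\,dr<\infty .
$$
This is the usual finite-information condition. Under it, the model is differentiable in quadratic mean in $(\boldsymbol\theta,\mathbf V)$ [Hallin and Paindaveine (2006)].

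Write $\mathbf V^{-1/2}(\mathbf X-\boldsymbol\theta)=e^T\mathbf U$ with $\|\mathbf U\|=1$. The sign $\mathbf U$ is uniform on the sphere and independent of the log-distance $T$. The latter has density $h(t)\propto e^{kt}g(e^t)$ and distribution function $G$. The radial score is
$$
\psi_g(t):=-e^t(g'/g)(e^t)=k-h'(t)/h(t).
$$
If $y$ is nondecreasing and continuously differentiable, with $\mathrm E_g[y^2(T)]<\infty$, then
$$
\mathrm E_g[y(T)\psi_g(T)]=k\,\mathrm E_g[y(T)]+\mathrm E_g[y'(T)]. \tag{2.1}
$$
Indeed, $yh'$ is integrable by the Cauchy–Schwarz inequality, and the integrable function $yh$ tends to zero along sequences going to $\pm\infty$, so that we may integrate by parts.

### 2.2. Score functions

Fix a reference density $f\in\mathcal G$. When $g=f$, write $h_0$, $F$ and $\psi$ for $h$, $G$ and $\psi_g$.

**Assumption (R).** The function $\psi$ is positive and three times continuously differentiable, $\psi'>0$, and $\chi:=\psi''/\psi'$ is bounded.

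Let $c:=\sup|\chi|$. Since $\liminf_{t\to-\infty}\psi'(t)=0$, integrating $\psi''\le c\psi'$ gives
$$
\psi'\le c\psi,\qquad\text{hence}\qquad \psi(t+s)\le e^{c|s|}\psi(t). \tag{2.2}
$$
The rank score that is optimal at $f$ is $K:=\psi\circ F^{-1}$. It is continuous, increasing and square-integrable. Put $\mathcal J:=\mathrm E_f[\psi^2(T)]$; this is $\mathcal J_k(f)$ in HPV. By (2.1),
$$
\mathrm E_f[\psi(T)]=k,\qquad \tau:=\mathrm E_f[\psi'(T)]=\mathcal J-k^2. \tag{2.3}
$$

**Assumption (L).** Under $f$, the random variable $\psi(T)$ has a log-concave density.

Let $D:=1/K'$. Then $D'(u)$ is the logarithmic derivative of that density at $K(u)$. Assumption (L) therefore says that $D$ is concave on $(0,1)$.

Our main examples are, for $\eta>0$ and $0<\nu\le\infty$,
$$
f_{\eta,\nu}(r):=(1+r^{2\eta})^{-(k+\nu)/(2\eta)}\quad(\nu<\infty),\qquad f_{\eta,\infty}(r):=\exp(-r^{2\eta}).
$$
Up to scale, $f_{1,\nu}$ is Student, $f_{\eta,\infty}$ is power-exponential, and $f_{1,\infty}$ is Gaussian. The scores are $\psi(t)=(k+\nu)e^{2\eta t}/(1+e^{2\eta t})$ and $\psi(t)=2\eta e^{2\eta t}$, respectively. Let $\mu:=4\eta/(k+\nu)$, with $\mu=0$ for $\nu=\infty$. Differentiation and (2.3) give
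$$
\psi'=2\eta\psi-\frac\mu2\psi^2,\qquad \chi=2\eta-\mu\psi,\qquad \mathcal J=\frac{k(k+2\eta)}{1+\mu/2}. \tag{2.4}
$$
Assumption (R) thus holds throughout the family. Under $f_{\eta,\nu}$, $\psi(T)$ is a multiple of a $\mathrm{Beta}(\frac k{2\eta},\frac\nu{2\eta})$ variable, or of a $\mathrm{Gamma}(\frac k{2\eta})$ variable if $\nu=\infty$. Hence (L) holds if and only if $2\eta\le\min(k,\nu)$.

Finally, let $\mathcal G_f:=\{g\in\mathcal G:\mathrm E_g[\psi^2(T)]<\infty\}$. By (2.2), this class is invariant under rescaling. For Gaussian $f$, it imposes finite fourth moments. For Student $f$, it is all of $\mathcal G$.

## 3. Rank-based and pseudo-likelihood tests for principal components

### 3.1. The test statistics

Let $\hat{\boldsymbol\theta}$ and $\tilde{\mathbf V}=\sum_l\tilde\lambda_l\tilde{\boldsymbol\beta}_l\tilde{\boldsymbol\beta}_l^\top$ be the preliminary estimators of Sections 6.2–6.3 of HPV. They are root-$n$ consistent under the null hypothesis, and $\tilde{\mathbf V}$ satisfies the null constraint. Denote by $\hat T_i$ and $\hat{\mathbf U}_i$ the resulting log-distances and signs. Given weights $w_1,\dots,w_n$, define
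$$
\mathbf S_w:=\Bigl(\sum_iw_i^2\Bigr)^{-1/2}\sum_iw_i\hat{\mathbf U}_i\hat{\mathbf U}_i^\top,
$$
$$
Q_w:=k(k+2)\bigl\|(\mathbf I-\boldsymbol\beta^0\boldsymbol\beta^{0\top})\mathbf S_w\boldsymbol\beta^0\bigr\|^2,\qquad
Z_w:=\Bigl(\frac{k(k+2)}{2\sum_lc_l^2\tilde\lambda_l^2}\Bigr)^{1/2}\sum_lc_l\tilde\lambda_l\,\tilde{\boldsymbol\beta}_l^\top\mathbf S_w\tilde{\boldsymbol\beta}_l .
$$
In problem (a) one rejects for large $Q_w$, and in problem (b) for small $Z_w$.

The *$f$-score rank tests* use $w_i=K(R_i/(n+1))$, where $R_i$ is the rank of $\hat T_i$. They are the tests of HPV, up to replacing $n^{-1}\sum_iw_i^2$ with its limit $\mathcal J$.

The *pseudo-$f$ tests* use $w_i=\psi(\hat T_i-\hat s)$, and require an estimate $\hat s$ of log-scale. We consider two choices:

- the *likelihood scale* $\hat s_1$, defined by $n^{-1}\sum_iw_i=k$;
- the *calibrated scale* $\hat s_2$, defined by $n^{-1}\sum_iw_i^2=\mathcal J$.

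The first equation is the trace of the $f$-likelihood equation for scatter,
$$
n^{-1}\sum_i\psi(\hat T_i-\hat s)\hat{\mathbf U}_i\hat{\mathbf U}_i^\top=\mathbf I. \tag{3.1}
$$
The second is an analogue of Proposal 2 of Huber (1964). With it, $Q_w$ and $Z_w$ are the parametric statistics (4.2) and (4.6) of HPV evaluated at estimated parameters, with no correction factor. For Gaussian $f$, both choices give the pseudo-Gaussian tests of HPV, up to asymptotic equivalence.

For $g\in\mathcal G_f$, the corresponding population values are defined by
$$
\mathrm E_g[\psi(T-s_1)]=k,\qquad \mathrm E_g[\psi^2(T-s_2)]=\mathcal J .
$$
They exist and are unique by (2.2), (2.3) and the strict monotonicity of $\psi$.

### 3.2. Local powers

Let $Y_{\mathrm R}:=K(G(T))$ and $Y_j:=\psi(T-s_j)$ for $j=1,2$. The *efficacies* of the three procedures are
$$
\mathcal E_j(g):=\frac{(\mathrm E_g[Y_j\psi_g(T)])^2}{\mathrm E_g[Y_j^2]},\qquad j\in\{\mathrm R,1,2\}. \tag{3.2}
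$$
The next result is of a standard kind, and its rank-based part is due to HPV.

**Proposition 3.1.** *Let Assumption (R) hold, and let $g\in\mathcal G_f$.*

(i) *For each of the three choices of weights, $Q_w$ is asymptotically $\chi^2_{k-1}$ under the null hypothesis (a), and $Z_w$ is asymptotically standard normal under the null hypothesis (b).*

(ii) *Under local shape alternatives, the noncentrality parameter of $Q_w$ and the squared shift of $Z_w$ equal $\mathcal E_j(g)$ times factors that do not depend on the weights.*

(iii) *Suppose that root-$n$ consistent estimators of location and shape satisfy (3.1). Then the shape estimator is asymptotically normal, with covariance matrix $\mathcal E_{\mathrm R}(g)/\mathcal E_1(g)$ times that of the $f$-score R-estimator of Hallin, Oja and Paindaveine (2006). Wald tests based on it have efficacy $\mathcal E_1(g)$.*

In both problems, the asymptotic relative efficiency of the rank test with respect to the pseudo-$f$ test is therefore
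$$
\mathrm{ARE}_j(f,g):=\mathcal E_{\mathrm R}(g)/\mathcal E_j(g),\qquad j=1,2 .
$$
By part (iii), $\mathrm{ARE}_1$ also compares the R-estimator of shape with the $f$-maximum likelihood estimator.

## 4. Asymptotic relative efficiencies

Say that $f$ has property $(\mathrm{CS}_j)$ if $\mathrm{ARE}_j(f,g)\ge1$ for all $g\in\mathcal G_f$, with equality only when $g\propto f(\cdot/\sigma)$ for some $\sigma>0$. At such $g$, all three efficacies equal $\mathcal J$.

### 4.1. Dominance for log-concave scores

The basic inequality compares two approximations of the true score.

**Lemma 4.1.** *Let Assumptions (R) and (L) hold. Then, for all $g\in\mathcal G_f$ and $s\in\mathbb R$,*
$$
\mathrm E_g\bigl[\{K(G(T))-\psi_g(T)\}^2\bigr]\le \mathrm E_g\bigl[\{\psi(T-s)-\psi_g(T)\}^2\bigr]. \tag{4.1}
$$

Efficacies measure angles in $L^2$, whereas (4.1) compares distances. With the calibrated scale, the two approximations have the same norm, and the two comparisons agree. With the likelihood scale, the norms differ, and a lower bound on the gap in (4.1) is needed.

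**Proposition 4.1.** *Let Assumptions (R) and (L) hold. Then:*

(i) *$f$ has property $(\mathrm{CS}_2)$;*

(ii) *if moreover $\mathcal J\le\frac76k^2$, then $f$ has property $(\mathrm{CS}_1)$.*

M-estimators of scatter are usually required to have a nonincreasing weight function $r\mapsto\psi(\log r)/r^2$, that is, $\psi'\le2\psi$. Then (2.3) gives $\mathcal J\le k^2+2k$, so the extra condition in (ii) is automatic for $k\ge12$. We do not know whether it can be dropped for general $f$. Section 4.3 removes it for the family $f_{\eta,\nu}$.

### 4.2. Failure of dominance

Dominance fails when, in one tail, the score approaches its limit at a faster exponential rate than that at which $h_0$ decays.

**Proposition 4.2.** *Let Assumption (R) hold, and suppose that*
$$
\limsup\bigl\{(\psi(t)-k)^2-\chi^2(t)\bigr\}<0 \tag{4.2}
$$
*as $t\to+\infty$ or as $t\to-\infty$. Then there is a $g\in\mathcal G_f$, equal to $f$ outside a compact subset of $(0,\infty)$, such that $\mathrm{ARE}_1(f,g)=\mathrm{ARE}_2(f,g)<1$.*

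*Moreover, no signed-rank test in the class of HPV, whatever its score function, is at least as efficient as either pseudo-$f$ test throughout $\mathcal G_f$.*

The densities constructed in the proof are small perturbations of $f$. They do not determine the size of the worst possible loss.

### 4.3. Student and power-exponential scores

In the family $f_{\eta,\nu}$, the sufficient and necessary conditions meet. This is our main result.

**Proposition 4.3.** *Let $k\ge2$, $\eta>0$, $0<\nu\le\infty$ and $j\in\{1,2\}$. If $2\eta\le\min(k,\nu)$, then $f_{\eta,\nu}$ has property $(\mathrm{CS}_j)$. Otherwise, the conclusions of Proposition 4.2 hold. In particular:*

(i) *the $t_\nu$-score rank tests for (a) and (b) dominate the pseudo-$t_\nu$ tests, and the $t_\nu$-score R-estimator of shape dominates the $t_\nu$ maximum likelihood estimator, if and only if $\nu\ge2$;*

(ii) *the same statements hold for power-exponential scores if and only if $\eta\le k/2$.*

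The case $\eta=1$, $\nu=\infty$ is the theorem of Paindaveine (2006). For $k=\nu=2$ and $\eta=1$, we have $K(u)=4u$. The bivariate Wilcoxon tests therefore dominate the tests based on the $t_2$ likelihood.

The gains can be large. Take $f=f_{1,\nu}$ with $\nu<\infty$, and let $T$ be normal with standard deviation $a$. Put $B:=\mathrm E_g[\psi'(T-s_1)]$. By (2.1) and (2.4),
$$
\mathcal E_{\mathrm R}=\frac{(k^2+C_1/a)^2}{\mathcal J},\qquad \mathcal E_1=\frac{(k^2+B)^2}{(k+\nu)(k-B/2)}\le(k+2)^2,
$$
where $C_1>0$ does not depend on $a$, and $B\le(k+\nu)\sup h$. Hence $\mathrm{ARE}_1\to\infty$ as $a\to0$, and $\mathrm{ARE}_1\to1+\nu/(k+2)$ as $a\to\infty$. For bivariate $t_5$ scores, this heavy-tail limit is $2.25$.

## Appendix

**Proof of Proposition 3.1.** Write $\vartheta=(\boldsymbol\theta,\mathbf V)$, and let $\mathsf p_\vartheta$ be the density of $\mathbf X$. Put
$$
\mathbf M_{\vartheta,s}(\mathbf x):=\psi(T-s)(\mathbf U\mathbf U^\top-\mathbf I/k),
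$$
with $T$ and $\mathbf U$ computed from $\mathbf x$ at $\vartheta$.

The first factor is a fixed increasing function of a quadratic polynomial in $\mathbf x$. The entries of the second are bounded ratios of quadratic polynomials. Both therefore range over VC-subgraph classes. For parameters in a bounded neighbourhood of $(\vartheta,s_j)$, (2.2) provides a square-integrable envelope proportional to $1+\psi(T)$. The entries of $\mathbf M$ thus form Donsker classes [van der Vaart and Wellner (1996), Sections 2.6 and 2.10], and they are $L^2$-continuous in the parameters. The uniform law of large numbers and monotonicity in $s$ give $\hat s_j\to s_j$ and $n^{-1}\sum_iw_i^2\to\mathrm E[Y_j^2]$ in probability.

For all $(\bar\vartheta,s)$, we have $\int_{\mathbb R^k}\mathbf M_{\bar\vartheta,s}\,\mathsf p_{\bar\vartheta}=\mathbf 0$. Therefore
$$
\int_{\mathbb R^k}\mathbf M_{\bar\vartheta,s}\,\mathsf p_\vartheta
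=-\int_{\mathbb R^k}\mathbf M_{\bar\vartheta,s}\bigl(\mathsf p_{\bar\vartheta}^{1/2}+\mathsf p_\vartheta^{1/2}\bigr)\bigl(\mathsf p_{\bar\vartheta}^{1/2}-\mathsf p_\vartheta^{1/2}\bigr).
$$
As $(\bar\vartheta,s)\to(\vartheta,s_j)$, both $\mathbf M_{\bar\vartheta,s}\mathsf p_{\bar\vartheta}^{1/2}$ and $\mathbf M_{\bar\vartheta,s}\mathsf p_\vartheta^{1/2}$ tend to $\mathbf M_{\vartheta,s_j}\mathsf p_\vartheta^{1/2}$ in $L^2$, since they converge almost everywhere and their norms converge.

Now apply quadratic mean differentiability to the last factor. The location score is odd in $\mathbf U$ and contributes nothing. The shape score in a tangent direction $\mathbf v$ is $\frac12\psi_g(T)\mathbf U^\top\mathbf A\mathbf U$, where $\mathbf A:=\mathbf V^{-1/2}\mathbf v\mathbf V^{-1/2}$ has trace zero. Also,
$$
\mathrm E[(\mathbf U\mathbf U^\top-\mathbf I/k)\,\mathbf U^\top\mathbf A\mathbf U]=\frac{2\mathbf A}{k(k+2)}.
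$$
Together with asymptotic equicontinuity, this yields, for any root-$n$ consistent $\hat\vartheta=(\hat{\boldsymbol\theta},\tilde{\mathbf V})$,
$$
\begin{aligned}
n^{-1/2}\sum_i\mathbf M_{\hat\vartheta,\hat s_j}(\mathbf X_i)
={}&n^{-1/2}\sum_i\mathbf M_{\vartheta,s_j}(\mathbf X_i)\\
&-\frac{\mathrm E[Y_j\psi_g(T)]}{k(k+2)}\,\mathbf V^{-1/2}n^{1/2}(\tilde{\mathbf V}-\mathbf V)\mathbf V^{-1/2}+o_{\mathrm P}(1).
\end{aligned}\tag{A.1}
$$

Neither $Q_w$ nor $Z_w$ changes when a multiple of $\mathbf I$ is added to $\mathbf S_w$. The second term in (A.1) has no asymptotic effect on them either. In (a), this is because $\boldsymbol\beta^0$ is an eigenvector of both $\mathbf V$ and $\tilde{\mathbf V}$. In (b), it is because the eigenvalues are simple, so that
$$
\sum_lc_l\boldsymbol\beta_l^\top(\tilde{\mathbf V}-\mathbf V)\boldsymbol\beta_l=\sum_lc_l(\tilde\lambda_l-\lambda_l)+O_{\mathrm P}(n^{-1})=O_{\mathrm P}(n^{-1}).
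$$
Under the null hypothesis, we may thus replace the estimated eigenvalues and eigenvectors with the true ones, and $\mathbf S_w$ with
$$
(n\mathrm E[Y_j^2])^{-1/2}\sum_iY_{j,i}(\mathbf U_i\mathbf U_i^\top-\mathbf I/k). \tag{A.2}
$$
The same replacement for $j=\mathrm R$ is established in HPV [Proposition 6.1(i), Section 6.2 and Lemma 6.1].

The matrix (A.2) is asymptotically centred normal, with the covariance of $\mathbf U\mathbf U^\top$. This gives (i). By Le Cam's third lemma, its asymptotic mean under local alternatives in direction $\mathbf v$ is $\mathcal E_j^{1/2}\mathbf A/\{k(k+2)\}$. This gives (ii).

Under (3.1), $\hat s=\hat s_1$ and the left-hand side of (A.1) vanishes. Hence $\mathbf V^{-1/2}n^{1/2}(\tilde{\mathbf V}-\mathbf V)\mathbf V^{-1/2}$ equals $k(k+2)\mathcal E_1^{-1/2}$ times (A.2), up to $o_{\mathrm P}(1)$. The R-estimator, normalized to determinant one, has the same representation with $j=\mathrm R$ [Hallin, Oja and Paindaveine (2006), Proposition 3.1]. This gives (iii). $\square$

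The notation of the next proof is used in the rest of the Appendix.

**Proof of Lemma 4.1.** After rescaling $g$, we may take $s=0$. Put $Y:=\psi(T)$ and
$$
B:=\int\psi'h,\qquad C:=\int\frac{h^2}{D(G)},\qquad \delta:=\frac{\mathrm E_g[(Y-k)^2]-\tau}2,\qquad \Delta:=C-B+\delta .
$$
By (2.1), these quantities are finite, and
$$
\mathrm E_g[Y_{\mathrm R}\psi_g(T)]=k^2+C,\qquad \mathrm E_g[Y\psi_g(T)]=k\,\mathrm E_g[Y]+B. \tag{A.3}
$$
Since $\mathrm E_g[Y_{\mathrm R}^2]=\mathcal J$, the right-hand side of (4.1) minus the left-hand side is $2\Delta$.

We first record some identities that do not use (L). For any $y$ in the linear span of $1,\psi,\psi^2,\psi'$, Fubini's theorem gives
$$
\mathrm E_g[y(T)]-\mathrm E_f[y(T)]=\int y'\,(F-G). \tag{A.4}
$$
It applies because $|y'|$ is at most a multiple of $(\psi+\psi^2)'$, and $\psi+\psi^2$ is integrable under both laws.

Differentiating $\psi=K(F)$ shows that $\xi:=D(F)$ equals $h_0/\psi'$. Taking logarithmic derivatives of these two expressions gives
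$$
\xi'/\xi=\psi'D'(F)=k-\psi-\chi. \tag{A.5}
$$
Define
$$
L:=D(F)+D'(F)(G-F),\qquad m:=\psi'L,\qquad \zeta:=(G-F)/\xi .
$$
By (A.5),
$$
\xi\zeta'=h-h_0-\psi'D'(F)(G-F)=h-m. \tag{A.6}
$$
Also by (A.5), $(\psi')^2D'(F)=-W'$, where $W:=\psi'+(\psi-k)^2/2$. Hence (2.3) and (A.4) yield
$$
\int\psi'm=\tau+\int W'(F-G)=B+\delta. \tag{A.7}
$$
It follows that
$$
N:=\int\psi'|h-m|=\int h_0|\zeta'|\ \ge\ |\delta| .
$$

Now use (L). Concavity of $D$ gives $L\ge D(G)>0$. Thus $m>0$, $B+\delta>0$ and $C\ge\int\psi'h^2/m$. By (A.7) and the Cauchy–Schwarz inequality,
$$
\Delta=C-2B+(B+\delta)\ \ge\ \int\psi'\,\frac{(h-m)^2}{m}\ \ge\ \frac{N^2}{B+\delta}. \tag{A.8}
$$
In particular, $\Delta\ge0$. $\square$

For the likelihood scale, we must also control $\varepsilon:=B-\tau$.

**Lemma A.1.** *Under Assumptions (R) and (L), if $\mathrm E_g[Y]=k$, then $|\varepsilon|\le2N$.*

**Proof.** By (A.4), $\int\zeta h_0=k-\mathrm E_g[Y]=0$ and $\varepsilon=-\int\chi\zeta h_0$. Hence
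$$
\varepsilon=-\mathrm{Cov}_f(\chi(T),\zeta(T))=-\int\zeta'(t)\,\mathrm{Cov}_f(\chi(T),1_{\{T>t\}})\,dt. \tag{A.9}
$$
The interchange of integrals is justified because $\chi$ is bounded, $N<\infty$, and $\min(F,1-F)$ is at most a multiple of $h_0$. The last fact holds because $h_0$ is log-concave, $\psi$ being increasing. It now suffices to bound the absolute value of the last covariance in (A.9) by $2h_0(t)$.

Let $H:=h_0\circ F^{-1}$. Then $H'=k-K$, so $H$ is concave and vanishes at $0$ and $1$. By (A.5), $\chi\circ F^{-1}=H'-HD'/D$. With $u=F(t)$, the covariance therefore equals $P(u)-H(u)$, where
$$
P(u):=(1-u)\int_0^u\frac{HD'}D-u\int_u^1\frac{HD'}D .
$$
We show that $-H\le P\le2H$. Since $D$ is positive and concave,
$$
-\frac1{1-x}\le\frac{D'(x)}{D(x)}\le\frac1x. \tag{A.10}
$$
Since $H(x)/(1-x)$ is nondecreasing and $H(x)/x$ is nonincreasing, (A.10) gives
$$
P(u)\ge-(1-u)\int_0^u\frac{H(x)}{1-x}\,dx-u\int_u^1\frac{H(x)}x\,dx\ge-H(u).
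$$

For the upper bound, put
$$
m_-(x):=\frac{H(x)}x-H'(x)=\frac1x\int_0^x\frac{y}{D(y)}\,dy,
$$
$$
m_+(x):=\frac{H(x)}{1-x}+H'(x)=\frac1{1-x}\int_x^1\frac{1-y}{D(y)}\,dy .
$$
By (A.10), $y/D(y)$ is nondecreasing and $(1-y)/D(y)$ is nonincreasing. So $m_-$ is nondecreasing and $m_+$ is nonincreasing. Consequently,
$$
\begin{aligned}
P(u)&\le(1-u)\int_0^u\frac{H(x)}x\,dx+u\int_u^1\frac{H(x)}{1-x}\,dx\\
&\le(1-u)\{H(u)+u\,m_-(u)\}+u\{H(u)+(1-u)m_+(u)\}=2H(u),
\end{aligned}
$$
where we used $m_-(u)+m_+(u)=H(u)/\{u(1-u)\}$. $\square$

**Proof of Proposition 4.1.** Rescale $g$ so that the relevant $s_j$ is zero, and assume that $G\ne F$. We must prove that $\mathrm{ARE}_j>1$.

First, $N>0$. Otherwise $\zeta$ would be a constant $\zeta_0$, and (A.4) would give $\mathrm E_g[Y]-k=-\zeta_0$ and $\mathrm E_g[Y^2]-\mathcal J=-2k\zeta_0$. Either scale equation then forces $\zeta_0=0$, that is, $G=F$.

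(i) Here $\mathrm E_g[Y^2]=\mathcal J=\mathrm E_g[Y_{\mathrm R}^2]$. Expanding the squares in (4.1) gives $\mathrm E_g[Y_{\mathrm R}\psi_g]-\mathrm E_g[Y\psi_g]=\Delta$, which is positive by (A.8). Since $\mathrm E_g[Y\psi_g]>0$ by (A.3), we get $\mathrm{ARE}_2>1$.

(ii) Here $\mathrm E_g[Y]=k$. We begin with a reduction that does not use the bound on $\mathcal J$. Divide $B,C,\Delta,\delta,\varepsilon,N$ by $\mathcal J$, keeping the same symbols. This preserves $|\delta|\le N$, $|\varepsilon|\le2N$ and $\Delta\ge N^2/(B+\delta)$. Put
$$
\kappa:=\frac\tau{\mathcal J},\qquad \rho:=\Bigl(\frac{\mathrm E_g[Y^2]}{\mathcal J}\Bigr)^{1/2},\qquad b:=\frac2{\rho(\rho+1)},\qquad \gamma:=\frac{\rho+2}{\rho+1}.
$$
Then
$$
\rho^2=1+2\delta\ge1-\kappa,\qquad b\delta=\frac{\rho-1}\rho,\qquad 1-b=b\gamma\delta. \tag{A.11}
$$
By (A.3),
$$
\mathrm{ARE}_1^{1/2}=\rho\,\frac{1+\varepsilon+\Delta-\delta}{1+\varepsilon},\qquad 1+\varepsilon>0 .
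$$
By (A.11), this exceeds one if and only if $\Delta>b\delta(\gamma\delta-\varepsilon)$. As $B+\delta=\kappa+\delta+\varepsilon>0$, it suffices to prove that
$$
\Xi:=b\,\delta\,(\gamma\delta-\varepsilon)(\kappa+\delta+\varepsilon)<N^2. \tag{A.12}
$$

Inequality (A.12) is immediate unless $\delta(\gamma\delta-\varepsilon)>0$, which we now assume. The bound on $\mathcal J$ means that $\kappa\le1/7$.

Suppose that $\delta>0$. Then $x:=\gamma\delta-\varepsilon$ lies in $(0,(\gamma+2)N]$, and
$$
\Xi=b\kappa\delta x+b\delta\,x\{(1+\gamma)\delta-x\}
\le N^2\Bigl[b\kappa(\gamma+2)+\frac{\rho-1}\rho\,\frac{(1+\gamma)^2}4\Bigr].
$$
Let $y:=1/(\rho+1)$. Using only $\kappa\le1/4$, the bracket is at most
$$
\frac1\rho\Bigl\{\frac{y(3+y)}2+\Bigl(\frac1y-2\Bigr)\Bigl(1+\frac y2\Bigr)^2\Bigr\}=1-\frac y{4\rho}<1 .
$$

Suppose that $\delta<0$. Then $|\delta|\le\min(N,\kappa/2)$ by (A.11), and
$$
\Xi\le b(\gamma+2)N\cdot|\delta|(\kappa+2N-|\delta|).
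$$
Each of $|\delta|N$, $|\delta|\kappa/2$ and $|\delta|(N+\kappa/2-|\delta|)$ is at most $\kappa N/2$; for the last, use $(N-|\delta|)(\kappa/2-|\delta|)\ge0$. Adding them gives $|\delta|(\kappa+2N-|\delta|)\le3\kappa N/2$. Moreover, $\rho^2\ge6/7$ implies $\rho>0.9$, so that $b<1.2$ and $\gamma<1.6$. Therefore
$$
\Xi\le1.2\cdot3.6\cdot\tfrac3{14}\,N^2<N^2 . \qquad\square
$$

**Proof of Proposition 4.2.** For smooth, compactly supported $z$, define
$$
\mathcal Q(z):=\int\Bigl[(z')^2+\tfrac14\{(\psi-k)^2-\chi^2\}z^2\Bigr].
$$
By (4.2), the coefficient of $z^2$ stays below a negative constant on a half-line. A sufficiently dilated bump function supported there has $\mathcal Q<0$. Three such functions with disjoint supports span a space on which $\mathcal Q$ is negative definite. That space contains a nonzero $z$ with
$$
\int\psi'\xi^{1/2}z=\int\psi\psi'\xi^{1/2}z=0. \tag{A.13}
$$

Set $G:=F+x\,\xi^{1/2}z$. For small $x$, the function $h=G'$ is a positive, continuously differentiable density that equals $h_0$ outside a compact set. It therefore corresponds to some $g\in\mathcal G_f$. By (A.4) and (A.13), $\mathrm E_g[Y]=k$ and $\mathrm E_g[Y^2]=\mathcal J$. Hence $s_1=s_2=0$ and $\delta=0$, and (A.3) gives
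$$
\mathrm{ARE}_1^{1/2}=\mathrm{ARE}_2^{1/2}=1+\frac{\Delta}{k^2+B}.
$$

For small $x$ we also have $L>0$, and (A.7) gives the exact identity
$$
\Delta=\int\psi'\frac{(h-m)^2}m+\int h^2\Bigl(\frac1{D(G)}-\frac1L\Bigr).
$$
Both integrands vanish outside the support of $z$. Here $\zeta=xz\xi^{-1/2}$, so (A.6) and Taylor's formula for $D$ yield
$$
\Delta=\int\xi(\zeta')^2-\frac12\int h_0^2D''(F)\zeta^2+o(x^2).
$$
Put $\pi:=\xi'/\xi$. By (A.5), $h_0'/h_0=k-\psi=\pi+\chi$. Differentiating $D'(F)=\xi'/h_0$ then gives $h_0^2D''(F)=\xi(\pi'-\pi\chi)$. Consequently, after an integration by parts,
$$
\begin{aligned}
\lim_{x\to0}\frac\Delta{x^2}&=\int\Bigl[\Bigl(z'-\frac{\pi z}2\Bigr)^2-\frac{\pi'-\pi\chi}2z^2\Bigr]\\
&=\int\Bigl[(z')^2+\frac{\pi^2+2\pi\chi}4z^2\Bigr]=\mathcal Q(z)<0 .
\end{aligned}
$$
This proves the first claim.

For the second, a rank test with continuous score $\bar K$, normalized by $\int_0^1\bar K=k$, has efficacy $(\int_0^1\bar KK)^2/\int_0^1\bar K^2$ at $g=f$. By the Cauchy–Schwarz inequality, this is less than $\mathcal E_j(f)=\mathcal J$ unless $\bar K=K$. The first claim rules out $\bar K=K$. $\square$

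**Proof of Proposition 4.3.** By (2.4), $(\psi-k)^2-\chi^2$ tends to $k^2-4\eta^2$ as $t\to-\infty$. For finite $\nu$, it tends to $\nu^2-4\eta^2$ as $t\to+\infty$. If $2\eta>\min(k,\nu)$, Proposition 4.2 therefore applies.

Now let $2\eta\le\min(k,\nu)$. Then (L) holds, and Proposition 4.1(i) gives $(\mathrm{CS}_2)$. For $(\mathrm{CS}_1)$, we use the normalization in the proof of Proposition 4.1(ii) and verify (A.12). Since $N>0$, we may assume that $\delta\ne0$.

By (2.4), $\varepsilon=-\mu\delta$ and
$$
1-\kappa=\Bigl(1+\frac\mu2\Bigr)\frac k{k+2\eta}\ge\frac12+\frac\mu4 .
$$
By (A.11), $x:=\rho^2-1/2$ thus satisfies $x\ge\mu/4$, and
$$
2\{\kappa+(1-\mu)\delta\}\le1-\frac\mu2+(1-\mu)(\rho^2-1)=\rho^2-\mu x .
$$
Since $\gamma\ge1$, it follows that
$$
\rho(\rho+1)\frac\Xi{\delta^2}\le(\gamma+\mu)(\rho^2-\mu x)\le\gamma\rho^2+\frac\mu2-\mu^2x\le\gamma\rho^2+\frac\mu2-\frac{\mu^3}4 .
$$
Now $\gamma\rho^2=\rho(\rho+1)-\rho/(\rho+1)$. Also, since $\mu\ge0$ and $\rho^2\ge1/2$,
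$$
\frac\mu2-\frac{\mu^3}4\le\frac13\sqrt{\frac23}<\frac13<\frac\rho{\rho+1}.
$$
Hence $\Xi<\delta^2\le N^2$, which is (A.12). Statements (i) and (ii) follow from Proposition 3.1 on taking $\eta=1$ and $\nu=\infty$, respectively. $\square$
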